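# The Length of the KRK Endgame on Large Chessboards: Matching Strategies for White and Black

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and rook win against a lone king on every $n\times n$ board with $n\ge4$. We determine how long the win takes. If $m\le n$ and $m$ exceeds an absolute constant, then the longest mate on the $m\times n$ board, under optimal play, takes $n+\frac43m+O(1)$ moves. For square boards this gives $\frac73n+O(1)$, which proves the asymptotic form of a conjecture of Kotěšovec. The proof consists of an explicit strategy for each player, and both strategies can be checked by hand.

## 1 Introduction

An endgame strategy can be judged by whether it always wins and by how fast it wins. For the KRK endgame (white king and rook against black king), the first question is settled. Janičić, Marić and Maliković [JMM19] gave a machine verified proof that a Bratko-style strategy wins on the $n\times n$ board for every $n\ge4$. That strategy is not designed for speed. For $n=8,12,16$ it needs up to 33, 55 and 77 moves, while optimal play needs 16, 25 and 35.

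Less is known about the second question. Let $D(m,n)$ be the number of moves that white needs in the worst case on the $m\times n$ board. The best general bound we know of is $D(m,n)=O(m+n)$, due to Elkies [Tha14]. On the basis of endgame databases, Kotěšovec [Kot] conjectured a formula which implies $D(n,n)\sim7n/3$. We determine $D$ up to an additive constant.

**Theorem 1.1.** *There are absolute constants $m_0$ and $C$ such that, whenever $m_0\le m\le n$,*
$$\left|D(m,n)-\left(n+\tfrac43m\right)\right|\le C .$$

By [JMM19], $D(n,n)$ is finite for $4\le n<m_0$, so $D(n,n)=\frac73n+O(1)$ for $n\ge4$. Thus white has a winning strategy whose worst case no other strategy improves by more than a constant number of moves. We do not prove Kotěšovec's exact formula, and we do not optimize the constants.

The coefficient arises as $\frac73=\frac12+\frac83\cdot\frac12+\frac12$. The white king needs $n/2$ moves to reach the centre. Driving the black king from there to a corner then costs $8/3$ moves per file and one move per rank.

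**Overview of the paper.** Section 2 gives background, and Section 3 describes our representation of positions. Section 4 presents the strategy for white and proves the upper bound. Section 5 presents the strategy for black and proves the lower bound. Section 6 covers related work and Section 7 concludes.

## 2 Background

**Distance to mate.** The squares are pairs $(x,y)$, with files $1\le x\le m$ numbered from the left and ranks $1\le y\le n$ numbered from the bottom. We write WK and BK for the kings. A position is *legal* if the three pieces occupy distinct squares and the player not on turn is not in check. The fifty-move and repetition rules are ignored. $D(m,n)$ is the least $t$ such that, from every legal position with white on turn, white can force mate within $t$ of his own moves. Distances are Chebyshev distances, and all constants in $O(1)$ are absolute.

**Potentials.** Away from the edges the endgame is invariant under translations, and the players compete over the average speed of BK. A standard way to certify an average in such a game is to assign numbers to positions and to check one inequality for each move [GKK88]. We do this for both players.

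## 3 Problem Representation

We describe a position by the quadruple $(a,b;c,d)$, where
$$(a,b)=\text{BK}-\text{WK},\qquad (c,d)=\text{BK}-\text{rook}.$$
For example, $c=1$ means that the rook is on the file immediately to the left of BK. A move $(i,j)$ of black adds $(i,j)$ to both pairs. A move of WK changes only $(a,b)$, and a move of the rook changes only one of $c,d$.

**Cost.** We name black's moves by compass directions, with $\mathrm N=(0,1)$ and $\mathrm E=(1,0)$. The *cost* of the move $(i,j)$ is $\kappa=3-8i-3j$:

| move | N | NE | E | SE | S | SW | W | NW |
|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 0 | −8 | −5 | −2 | 6 | 14 | 11 | 8 |

**Loose rook.** The rook is *loose* if it is adjacent to BK but not to WK. Black on turn draws by capturing a loose rook.

**Free move.** A move $(i,j)$ of black is *free* if $\max(|a+i|,|b+j|)\ge2$, $c+i\ne0$ and $d+j\ne0$. A free move to a square of the board is legal.

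We also need the familiar description of stalemate.

**Lemma 3.1.** *In a stalemate BK is in a corner, say $(m,n)$, and WK is at distance 2 from him. Either the rook is on $(m-1,n-1)$ or, up to exchanging files and ranks, WK is on $(m,n-2)$ and the rook is on file $m-1$.*

*Proof.* Consider the squares orthogonally adjacent to BK. WK attacks at most one of them. A rook that gives no check attacks at most two, and two only if it is diagonally adjacent to BK. If there are three or more such squares, WK must therefore attack one opposite to a square attacked by the rook, and the rook is loose. So BK is in a corner. Listing the ways to attack its two orthogonal neighbours gives the stated positions. ∎

## 4 Strategy for White

Throughout this section both sides of the board are sufficiently large. The strategy combines five procedures: *Squeeze*, *RookPark*, *Approach*, *Outflank* and *Corridor*. If mate occurs during a procedure, white has simply finished early.

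### 4.1 Play Away from the Edges

The procedure *Squeeze* is given by Table 1, which lists positions with black on turn and BK far from the edges. Each position has a *weight* $V\ge0$. We use the following notation.

- $k^+$ stands for any integer at least $k$. The entry $d=\top$ means that the rook is on one of the two top ranks, far above both kings.
- K or R followed by an arrow is one step of WK or of the rook. *Copy* means that WK repeats the step just made by BK.
- $c{:=}k$ and $d{:=}k$ are the rook moves that give that coordinate the value $k$. *Top* moves the rook along its file to one of the two top ranks (to the other one, if it is already there).
- The number in brackets is the row of the position after white's reply. Some rows overlap, and white uses the row indicated.

Row 2 consists of the positions with $0\le a\le2$, $b\ge2$ and $c\ge1$ such that
$$(c>a\text{ and }d\ge b)\qquad\text{or}\qquad(c=a\text{ and }d=b-1).\tag{1}$$

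**Table 1.** The procedure *Squeeze*.

| Row | Position | $V$ | Black's moves and white's replies |
|---|---|---|---|
| 1 | $(0,2^+;1^+,\top)$ | $8c+3b-9$ | see Lemma 4.1 |
| 2 | see (1) | $8c+3b-8$ | see Lemma 4.1 |
| 3 | $(-1,2;1,\top)$ | 0 | N: copy [3]; NE, E: R→ [1] |
| 4 | $(-1,2;1,2^+)$ | 1 | N: copy [4]; NE, E: R→ [2] |
| 5 | $(-1,4;1,4^+)$ | 7 | N: copy [5]; NE, E, SE: R→ [2]; S: K↑ [4] |
| 6 | $(0,4;1,3)$ | 7 | N: K↗ [5]; NE, E, SE: R→ [2]; S: K↗ [4] |
| 7 | $(1,3;1,2)$ | 7 | N: K→ [6]; NE, SE: R→ [8]; E: K↗ [12]; S: K→ [9] |
| 8 | $(2,2;1,1)$, $(2,4;1,3)$ | $3b+3$ | every legal move: K→ [2] |
| 9 | $(0,2;1,1)$ | 1 | N: K↗ [4]; NE, E: R→ [2] |
| 10 | $(0,2;2,2^+)$ | 11 | W: top [3]; NW: K↑ [4]; N: copy [10]; NE: K↑ [14]; E: top [13] |
| 11 | $(1,2;1,\top)$ | 10 | N: copy [11]; NE, E, SE: copy [12] |
| 12 | $(1,2;2,\top)$, $(1,2;2,2^+)$ | 12 | W: K→ [3 or 4]; NW: K↗ [3 or 4]; N: copy [12]; NE, E: copy [13 or 14]; SE: K↑ [17] |
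| 13 | $(1,2;3^+,\top)$ | 16 | W, NW: $c{:=}1$ [1]; N, NE, E: copy [13]; SE: K↑ [17] |
| 14 | $(1,2;3^+,2^+)$ | 17 | W, NW: $c{:=}1$ [2]; N, NE, E: copy [14]; SE: K↑ [17] |
| 15 | $(2,2;3^+,1)$ | 19 | W, NW: $c{:=}1$ [2]; N: K↗ [14]; NE: copy [16]; E: copy [15] |
| 16 | $(2,2;4^+,2^+)$ | 27 | W: top [13]; NW: K↑ [14]; N, NE, E: copy [16]; SE: K↗ [17]; S: K↑ [17] |
| 17 | $(2,0;3^+,\text{any})$, $(2,0;2,1^+)$ | 14 | N, NE, E, SE: copy [17]; S: $d{:=}1$ [19] (if $d$ has already become 1, the rook waits by $c{:=}2$ or $c{:=}3$) |
| 18 | $(2,0;2,1)$ | 12 | N: K↘ [12]; NE, E: copy [17] |
| 19 | $(2,-1;2^+,1)$ | 8 | N: $c{:=}0$ [20]; NE: K→ [17]; E: copy [19] |
| 20 | $(2,0;0,2)$ | 8 | NE: K→ [21]; E: K↘ [21]; SE: K↘ [22] |
| 21 | $(2,1;1,2^+)$ | 13 | N: copy [21]; NE: copy [25]; E: K↗ [17]; SE: K→ [17]; S: $d{:=}1$ [22], or K↓ [23] if $d$ has already become 1 |
| 22 | $(2,0;1,1)$ | 7 | N: R↑ [23]; NE: copy [17]; E: copy [18] |
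| 23 | $(2,1;1,1)$ | 7 | N: K↘ [7]; NE: copy [24]; E: K↗ [18] |
| 24 | $(2,1;2,2)$ | 14 | NW, NE: K→ [2]; N: K→ [12]; E: K↗ [17]; SE: K→ [17]; S: R→ [22] |
| 25 | $(2,1;2,3^+)$ | 18 | as in row 24, except S: $d{:=}1$ [18] |

**Lemma 4.1 (Squeeze).** *In the positions of Table 1 the rook is not loose. To every legal move of cost $\kappa$ from a position of weight $V$, white has a reply leading to a position of the table with weight $V'\le V-\kappa$. If the initial value of $b$ is $b_0$, then after each reply the kings are within distance $\max(b_0,5)$.*

*Proof.* The rook is adjacent to BK only when $(c,d)=(1,1)$, and in each such position it is protected. For rows 3–25 the table lists all legal moves, and the inequality follows by substitution. For example, NE in row 24 gives $(3,2;3,3)$, and K→ then gives $(2,2;3,3)$. This is in row 2 with weight $22=14-(-8)$.

For rows 1 and 2, let $(a,b;c,d)$ denote the position *after* black's move. BK cannot enter the rook's file, so $c\ge1$. In row 2, condition (1) still holds. We need $V'\le8c+3b-12$ for row 1 and $V'\le8c+3b-11$ for row 2.

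If $b\ge3$, WK steps one rank up so that $a$ becomes $\max(a-1,0)$. The new position is in the same row and has exactly the allowed weight. The possibilities with $b\le2$ are as follows.

| Position after black's move | Reply from row 1 | Reply from row 2 |
|---|---|---|
| $(-1,2;1,d)$ | top [3] | top [3] |
| $(-1,2;2^+,d)$ | $c{:=}1$ [3] | $c{:=}1$ [4] |
| $(0,2;1,d)$ | K→ [3] | K→ [4] |
| $(0,2;2^+,d)$ | $c{:=}1$ [1] | $c{:=}1$ [2] |
| $(1,2;2,d)$ | $c{:=}1$ [11] | K→ [10] |
| $(1,2;3^+,d)$ | $c{:=}1$ [11] | top [13] |
| $(2,2;3^+,d)$ | – | K→ [14] |
| $(3,2;4^+,d)$ | – | K→ [16] |
| $(2,1;3^+,d)$ | – | K↑ [17] |
| $(3,1;4^+,d)$ | – | K↗ [17] |
| $(1,2;1,1)$ | – | K→ [9] |
| $(2,2;2,1)$ | – | R→ [8] |
| $(3,2;3,1)$ | – | K→ [15] |

Each reply meets its bound. Finally, $b>5$ occurs only in rows 1 and 2. These are entered from other rows with $b\le5$, and a move and reply from them never increase $b$. ∎

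For illustration, suppose that from row 3 black plays E, E, SE, SE, S, N, E, S, N, S, E, N, E, W. After these 14 moves the play is back in row 3, shifted by $(6,-2)$, and $14=\frac83\cdot6-2$.

### 4.2 Auxiliary Procedures

**Lemma 4.2 (RookPark).** *Let white be on turn and let both coordinates of BK be at least 10. Then white can bring the rook to $(1,1)$ in at most three moves, at most one of them by WK, without losing the rook or giving stalemate.*

*Proof.* Unless the rook is already on file 1 or rank 1, it moves left to file 1 or down to rank 1. BK is not in check, so he blocks neither move, and WK blocks at most one. By Lemma 3.1, the downward move stalemates only if WK is on $(m,n-2)$ and the rook is on file $m-1$. In that case the leftward move is unblocked and does not stalemate. The transposed case is symmetric.

Next, if WK is on file 1 or rank 1, he steps off both. Then the rook goes to $(1,1)$. BK is too far away to interfere with these moves. ∎

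For a square $z$, let $\xi(z)\le m/2$ be its distance to the nearer extreme file and $\eta(z)\le n/2$ its distance to the nearer extreme rank. Put $f(z)=\frac83\xi(z)+\eta(z)$.

**Lemma 4.3 (Approach).** *Let $m\le n$. From any legal position with white on turn, white can reach, after some number $t$ of moves, a position with white on turn and the kings within distance 30, such that*
$$t+f(\mathrm{BK})\le n+\tfrac43m+O(1).$$

*Proof.* White stops at the first turn at which the kings are within distance 30. At the start, and whenever BK subsequently attacks the rook, white uses *RookPark* to bring the rook to a corner farthest from BK in both coordinates.

All other moves are *ordinary*: WK moves each of his coordinates one unit towards that of a target, if the two differ. In the first stage the target is the centre $o=(\lceil m/2\rceil,\lceil n/2\rceil)$. The second stage starts when WK reaches $o$, and its target is BK. Ordinary moves never enter a corner, so the rook does not obstruct them.

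Consecutive calls of *RookPark* start at least $(n-3)/2$ moves apart. The first $2n-6$ moves therefore contain at most four calls, that is, at most 12 non-ordinary moves, of which at most four are king moves. We show that white stops within this period.

The first stage has at most $n/2+4$ ordinary moves. Suppose that the second stage has had $s\ge1$ ordinary moves. Just before the last of them, the kings differ by more than 30 in some coordinate. Let $\gamma$ denote their absolute difference in this coordinate at white's turns. An ordinary move with black's reply does not increase $\max(\gamma,1)$, and any other move with its reply increases it by at most 2. Hence $\gamma>6$ at all earlier turns of the second stage, and all $s$ moves went in the same direction in this coordinate.

So WK ends at distance at least $s-4$ from $o$. It follows that $s\le n/2+4$ and
$$t\le n/2+s+16<2n-6,\qquad f(\mathrm{BK})\le\tfrac43m+\tfrac n2-s+O(1).$$
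These bounds also hold for $s=0$, and adding them proves the lemma. ∎

A *base position* is a position $(0,b;c,d)$ with black on turn, $b\ge3$, $c\ge1$, the rook on rank 1 and WK on rank 3 or higher. It belongs to row 2 of Table 1.

**Lemma 4.4 (Outflank).** *For every $k$ there is a constant $C_k$ with the following property. Let white be on turn, let the kings be within distance $k$, and let both coordinates of BK exceed $C_k$. Then white can reach a base position with $b,c\le C_k$ in at most $C_k$ moves.*

*Proof.* The length of the procedure below is bounded in terms of $k$ alone. By choosing $C_k$ large, we may therefore assume that the kings stay far from the left and bottom edges.

*Step 1.* White plays *RookPark* and then moves the rook to $(1,\rho)$, where $\rho$ is four less than the rank of the lower king. This confines BK above rank $\rho$. White can wait by moving the rook between files 1 and 2.

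*Step 2.* WK descends to rank $\rho+1$, taking any legal step to the next lower rank when there is one. If there is none, BK is two ranks below WK and one of the following holds.

1. The kings are on the same file. White waits.
2. WK is on file $m$ and BK is on file $m-1$. WK steps left.

Now the kings face each other with black on turn. After any move of black, either a descending step is available, or case 1 on file $m$ has turned into case 2. So each rank takes at most three moves.

*Step 3.* WK is on $(x,\rho+1)$ and white is on turn. If BK is on rank $\rho+1$ to the right of WK, the rook first goes to $(x+1,\rho)$. Then WK takes two steps straight down. If the rook is on $(x+1,\rho)$, it stays protected throughout and afterwards returns to file 1. Black has one move while WK is on rank $\rho$. He cannot use it to enter that rank, because he is either at least two ranks above it or on the same side of WK as the rook.

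*Step 4.* The rook now separates the kings, and $|a|\le A$ for some $A\ge1$ depending only on $k$. WK descends $2A+10$ more ranks, stepping towards the file of BK each time. This keeps $|a|\le A$ at white's turns. Then white plays as follows.

1. The rook drops to rank 1.
2. If $a>0$, the rook goes to the file immediately right of BK (this move is omitted if BK is on file $m$), and WK steps right as long as $a>0$ at white's turn.
3. Now $a\le0$. The rook goes to the file immediately left of BK, and WK steps left as long as $a\le-2$ at white's turn.
4. Now $|a|\le1$, and WK steps one rank up onto the file of BK.

In items 2 and 3, the rook or the edge keeps BK from running away, and WK never enters the rook's file. So the four items take at most $2A+5$ moves. The kings remain at least three ranks apart, and the result is a base position.

The rook is never loose. After *RookPark*, either the rook is off both file $m-1$ and rank $n-1$, or WK is on a rank at most $n-3$. So Lemma 3.1 excludes stalemate. ∎

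**Lemma 4.5 (Corridor).** *Suppose that a base position has $h$ ranks above WK and $w$ files to the right of the rook. Then white mates in at most $h+3w+4$ moves.*

*Proof.* The rook stays on ranks 1 and 2, and *waits* by switching between them. After each of his moves white maintains $b\ge2$, together with either $a=0$, $c\ge1$ or $a=-1$, $c=1$. After black's move we then have $|a|\le1$, $b\ge2$, $c\ge1$ and $c>a$. White plays by the following rules.

1. If $a=1$, WK steps to the file of BK, also going up if $b\ge3$.
2. If $a\le0$ and $c\ge2$, white plays $c{:=}1$.
3. If $c=1$ and BK is not on file $m$, white waits when $(a,b)=(-1,2)$. Otherwise WK steps so that $a=-1$, going up if $b\ge3$.
4. If $c=1$ and BK is on file $m$, then $a=0$. WK steps up if $b\ge3$, and otherwise white waits.

By Lemma 3.1, these rules stalemate only by producing $(0,2;1,d)$ with BK on $(m,n)$. This cannot follow a wait, since BK would have come from a square adjacent to WK. If rule 2 would produce it, the rook mates on rank $n$ instead. If rule 4 would produce it, WK goes to $(m-1,n-2)$ instead. Then BK must go to $(m-1,n)$, the rook moves to file $m-2$, BK must return, and the rook mates on rank $n$.

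Apart from this finish, every non-waiting move takes WK up or right, or takes the rook right. There are at most $h+2w$ such moves. After a wait under rule 3, black's move N is answered by K↑, and his first other move triggers rule 2. After a wait under rule 4, black can only play N, and no further wait occurs. So there are at most $w+1$ waits. ∎

### 4.3 Gluing the Lemmas Together

*Proof of the upper bound in Theorem 1.1.* White plays *Approach*, which ends after $t$ moves with BK on some square $z$. Reflect the board so that $z$ is in the upper right quarter. In $O(1)$ further moves, *Outflank* gives a base position with $b,c\le C_{30}$.

Put $k=\max(C_{30},5)$. White plays *Squeeze* as long as BK, when on turn, is at distance at least $k+10$ from every edge. By Lemma 4.1 the kings stay within distance $k$, so all squares used by Table 1 exist. With BK on $(x,y)$, define
$$\Phi=V+8(m-x)+3(n-y).$$
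Initially $\Phi=3f(z)+O(1)$. By Lemma 4.1 and the definition of $\kappa$, each move with its reply decreases $\Phi$ by at least 3. So *Squeeze* ends, say with $\Phi=\Phi_1$, after at most $f(z)-\Phi_1/3+O(1)$ moves.

BK is now within $O(1)$ of some edge and is not stalemated. His distance to the nearer of the two perpendicular edges is at most $\max(m-x,n-y)\le\Phi_1/3$. Rotate or reflect the board so that these become the right and the top edge, respectively. After black's move, *Outflank* gives a base position with $w=O(1)$ and $h\le\Phi_1/3+O(1)$. Then *Corridor* mates in $\Phi_1/3+O(1)$ moves.

For large $m_0$, the hypotheses of Lemma 4.4 hold in both calls. The total number of moves is at most $t+f(z)+O(1)\le n+\frac43m+O(1)$. ∎

## 5 Strategy for Black

Until the final proof we work on the infinite board, and $(x,y)$ is the square of BK. We may assume that white never leaves the rook loose, and we disregard such positions. A *step* is a move of black followed by a reply of white. Black combines two procedures, *Hold* and *Resist*.

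### 5.1 Holding a File

For a position with black on turn, let $g=1$ if it has one of the forms
$$(2,0;c,d)\text{ with }c\ne1,\qquad(2,1;c,-1),\qquad(2,-1;c,1),$$
and let $g=0$ otherwise. As the rook is not loose, $g=1$ implies $a=2$, $|b|\le1$ and $c\ne1$.

**Lemma 5.1 (Hold).** *Black always has a move such that $x+g$ does not increase in that step, whatever white replies.*

*Proof.* If NW, W or SW is free, black plays it. Otherwise either $c=1$, or WK excludes at least two of these three moves and the rook's rank excludes any remaining one. The latter means that $g=1$.

Let $c=1$. By reflection we may assume that $b>0$, or that $b=0$ and $d\ge0$. Then $d\ne-1$, since the rook is not loose, and black plays the free move N. To obtain $c\ne1$, white must move the rook along its rank. But then $b\ge2$, or $b=1$ and $d\ge1$, so $g$ remains 0.

Let $g=1$. If $c\ne0$, one of N and S is free and black plays it. If $c=0$, the position is $(2,0;0,d)$ and black plays E, reaching $(3,0;1,d)$. White cannot obtain both $a=2$ and $c\ne1$, so $g$ drops to 0. ∎

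### 5.2 Resisting in Both Directions

The procedure *Resist* assigns a move and a *value* $v\in[0,16]$ to each position with black on turn. The *special* positions are listed in Table 2.

**Table 2.** Special positions of *Resist*.

| Row | Position | Move | $v$ |
|---|---|---|---|
| B1 | $(-1,2;1,d)$, $d\le-2$ | E | 0 |
| B2 | $(-1,2;1,d)$, $d\ge2$ | E | 1 |
| B3 | $(0,2;1,1)$ | E | 1 |
| B4 | $(0,2;1,d)$, $d\le-2$ | E | 5 |
| B5 | $(0,2;1,d)$, $d\ge2$ | E | 6 |
| B6 | $(1,2;1,1)$ | N | 6 |
| B7 | $(2,b;1,1)$, $b\in\{0,1,2\}$ | N | 7 |
| B8 | $(2,b;c,1)$, $b\in\{-1,0\}$, $\lvert c\rvert\ge2$ | N | 8 |
| B9 | $(2,0;0,d)$, $d\ge2$ | E | 8 |
| B10 | $(0,2;c,0)$, $\lvert c\rvert\ge2$ | N | 9 |
| B11 | $(1,2;1,d)$, $d\le-2$ | SE | 10 |
| B12 | $(2,0;0,d)$, $d\le-2$ | SE | 10 |
| B13 | $(1,2;2,d)$, $d\le-2$; or $(1,2;c,0)$, $\lvert c\rvert\ge2$ | SE | 12 |
| B14 | $(2,1;1,d)$, $d\le-2$ | SE | 14 |
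| B15 | $(2,1;0,d)$, $\lvert d\rvert\ge2$; or $(2,1;c,d)$, $c\notin\{1,2\}$, $d\in\{1,2\}$ | NW | 14 |
| B16 | $(1,2;1,d)$, $d\ge3$ | W | 16 |

These moves are free except in B16, where W is legal because WK shields the rook. In every other position black plays the first free move among SW, W, S. We call that move the *class* of the position. The value is given by the first clause that applies.

- **Class SW:** 16 if $b\le1$; otherwise 14.
- **Class W:** 11 if $(a,b)=(0,2)$; 16 if $b\le0$, or if both $c\ne2$ and $d\ne1$; otherwise 12.
- **Class S:** 16 for $(3,0;1,d)$, $(2,0;2,d)$ and $(2,1;2,d)$ with $d\le-2$; 14 if $a\ge2$, $b\le1$, $c\ne1$ and $d\ne2$; 13 if $a\ge2$ and $b\le1$; 7 if $a\ge1$; otherwise 6.

**Lemma 5.2.** *Resist is defined in every position.*

*Proof.* The three moves fail to be free exactly in the following cases.

- SW: $c=1$, or $d=1$, or $(a,b)\in\{(0,2),(1,2),(2,2),(2,1),(2,0)\}$.
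- W: $c=1$, or $d=0$, or $(a,b)\in\{(2,-1),(2,0),(2,1)\}$.
- S: $c=0$, or $d=1$, or $(a,b)\in\{(-1,2),(0,2),(1,2)\}$.

Suppose that none is free. If $b=2$ and $|a|\le1$, then $c=1$ (B1–B6, B11, B16) or $d=0$ (B10, B13). If $a=2$ and $|b|\le1$, then $d=1$ (B7, B8, B15) or $c=0$ (B9, B12, B15). Otherwise $(c,d)=(1,1)$, and protection of the rook forces $(a,b)=(2,2)$, which is B7. ∎

The following facts can be read off the definitions and the three conditions just listed.

- **(F1)** In class W we have $c\ne1$, and either $d=1$ or $(a,b)\in\{(0,2),(1,2),(2,2)\}$. In class S we have $c=1$, or $(a,b)\in\{(2,0),(2,1)\}$, or the position is $(2,2;c,0)$.
- **(F2)** Only B1–B4 have $v<6$. They have $a\in\{-1,0\}$, $b=2$ and $c=1$.
- **(F3)** If $a\ge1$, then $v\ge7$ except in B6. Equality requires B7, or the form $(2,2;c,0)$, or $c=1$ together with $a=1$ or $b\ge2$.
- **(F4)** A position $(2,1;c,d)$ other than B7 has $v=13$ if $(c,d)=(2,2)$, or if $c=1$ and $d\ge0$. Otherwise it has $v\ge14$.
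- **(F5)** A position $(1,2;c,d)$ other than B6 and B11 has $v\ge12$.

Consider a step in which black follows *Resist* from a position of value $v$, with a move of cost $\kappa$, and white's reply gives a position of value $v'$. The *slack* of the step is $\kappa+v'-v$.

**Lemma 5.3.** *Every step has nonnegative slack. Moreover, $v'\ge10$ after B4, B5 and B9–B15, and $v'\ge13$ after B12.*

*Proof.* We repeatedly use the fact that a reply either changes $a,b$ by at most 1 each or changes just one of $c,d$.

*Class SW.* For $v=14$ there is nothing to prove. For $v=16$ the reply has $b\le1$, so $v'\ge6$ by (F2).

*Class W and B16.* The case $v=11$ is trivial. For $v=12$ we must exclude the reply B1. Since $(a,b)\ne(0,2)$, it would have to be a king move, so originally $c=2$ and $d\le-2$. By (F1), and since the position is not B13, we have $(a,b)=(2,2)$. Then $a=-1$ is out of reach.

For $v=16$ we need $v'\ge5$. If $b\le0$, use (F2). Otherwise black reaches a position with $a\in\{0,1\}$, $c\ne1$ and $d\ne1$, from which B1–B3 cannot be reached.

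*Class S.* The case $v=6$ is trivial. For $v=7$ the reply has $a\ge0$, so $v'\ge1$. For $v\ge13$ the reply has $a\ge1$ and $b\le1$. Among such positions, values below 10 occur only in B7 and in class S with $a=c=1$ (value 7), and in B8 and B9 (value 8). This settles $v=13$.

For $v=14$, black reaches a position with $a=2$, $c\ne1$ and $d\ne1$, so value 7 is out of reach. For $v=16$ he reaches $(3,-1;1,d)$, $(2,-1;2,d)$ or $(2,0;2,d)$ with $d\le-3$. No reply has $a=c=1$. Rows B7–B9 require $a=2$ and $d\ge1$. In the first case this takes two moves, and in the other two the rook would have to pass through WK. So $v'\ge10$.

In the remaining cases, the coordinates describe the position reached by black.

*B1, B2.* From $(0,2;2,d)$ the only reply with $c=1$ is B4 or B5, respectively. By (F2), $v'\ge5$ or $v'\ge6$, as required.

*B3, B6.* Neither $(1,2;2,1)$ nor $(1,3;1,2)$ is one move away from B1–B4, so $v'\ge6$.

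*B7.* From $(2,b;1,2)$ every reply has $a\ge1$ and differs from B6, so $v'\ge7$.

*B8.* Black reaches $(2,b;c,2)$ with $b\in\{0,1\}$ and $|c|\ge2$. Every position named in (F3) is at least two moves away, so $v'\ge8$.

*B4, B5, B15.* Black reaches $(1,2;c,d)$ with $c\ne1$ and $d\notin\{0,1\}$. A king move gives class W, class SW or $(2,1;c,d)$, so $v'\ge11$. A rook move cannot give B6, and gives B11 only if $d\le-2$. By (F5), $v'\ge10$ in all cases, and $v'\ge11$ after B5.

*B9, B12.* Black reaches $(3,0;1,d)$ with $d\ge2$, or $(3,-1;1,d)$ with $d\le-3$. Every reply has $a\ge2$ and $b\le1$ and is of class S or SW. So $v'\ge13$.

*B10.* Black reaches $(0,3;c,1)$. The move $c{:=}1$ would leave the rook loose, so every reply is of class W or SW, and $v'\ge11$.

*B11.* Black reaches $(2,1;2,d)$ with $d\le-3$. Rook moves give $v'\ge13$ by (F4). King moves give $(1,2;2,d)$ or $(2,2;2,d)$ of value 12, or $(2,0;2,d)$ of value 16, or class SW. So $v'\ge12$.

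*B13.* Black reaches $(2,1;c,d)$ with $c\notin\{0,1,2\}$ and $d<0$. Rook moves give $v'\ge14$ by (F4). King moves give $(1,2;c,d)$ or $(2,2;c,d)$ of value 16, or $(2,0;c,d)$ of value 14, or class SW. So $v'\ge14$.

*B14.* Black reaches $(3,0;2,d)$ with $d\le-3$. The replies are $(3,0;1,d)$, $(2,0;2,d)$ and $(2,1;2,d)$ of class S, $(3,0;2,1)$ of class W, and positions of class SW with $b\le1$. All have value 16. ∎

Write $(\Delta x,\Delta y)$ for the displacement of BK over a sequence of steps.

**Lemma 5.4.** *Over any $T$ consecutive steps of Resist, $\Delta x+\Delta y\le(T+3)/2$.*

*Proof.* Call N and E *advances*, SE and NW *sidesteps*, and S, W and SW *retreats*. Advances are played exactly in B1–B10, whose values are below 10. By Lemma 5.3, no advance immediately follows a sidestep or any of B4, B5, B9, B10. From the positions reached in that proof, the only possible successions of two advances are:

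- B1 or B2, followed by B4, B5 or B10;
- B3 followed by B6, and B6 followed by B5;
- B7 followed by B7, with $b$ increased by one;
- B8 with $b=-1$, followed by B9 or by B8 with $b=0$.

So a run of advances has length at most three, and any two runs are separated by a retreat. For a move $(i,j)$, the quantity $1-2(i+j)$ is $-1$ for an advance, $1$ for a sidestep, and at least 3 for a retreat. Summing gives $T-2(\Delta x+\Delta y)\ge-3$. ∎

Black will switch between procedures many times, so he cannot afford a constant loss at each switch. The next lemma lets him stop *Resist* without loss. Put $L=1500$.

**Lemma 5.5.** *From any position, black can follow Resist and stop after $T$ steps, $1\le T\le L$, so that, with $g$ evaluated at the final position,*
$$8(\Delta x+g)+3\Delta y\le3T\qquad\text{and}\qquad\tfrac{11}2(\Delta x+\Delta y)\le3T .$$

*Proof.* Call a step *tight* if its slack is 0, that is, if $v'=v-\kappa$. Arrange the values in the order
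$$16,\ 5,\ 10,\ 12,\ 14,\ 9,\ 8,\ 13,\ 7,\ 1,\ 6,\ 11,\ 0 .$$
A tight step from a nonzero value moves strictly to the right in this list, with two exceptions. The first is the move N, which keeps the value but occurs at most three times in a row. The second is B14. The position two steps after B14 has $b\le1$. If both steps are tight, its value is 5 or 10, so it is B12, and the step from B12 is never tight. Consequently, any 60 consecutive steps contain a position of value 0 or a step of slack at least 1.

Black stops at the first $T\ge33$ at which the value is 0 or the total slack $\sigma$ is at least 24. Then $T\le33+24\cdot60\le L$. Summing the costs gives
$$3T-8\Delta x-3\Delta y=\sigma+v_{\rm start}-v_{\rm end}.$$
If $v_{\rm end}=0$, the right side is nonnegative, and $g=0$ because $c=1$. If $\sigma\ge24$, the right side is at least $8\ge8g$. This proves the first inequality. The second follows from Lemma 5.4 and $T\ge33$. ∎

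### 5.3 Gluing the Lemmas Together

**Lemma 5.6.** *Let black be on turn with BK at the origin, and let $r\ge0$ be an integer. Then black can make at least $\frac{11}3r-O(1)$ moves without leaving $[-r,r]^2$.*

*Proof.* We may assume $r>L+1$. For each of the eight images of a position under the symmetries of the square about the origin, form the two terms
$$8(x+g)+3y\qquad\text{and}\qquad\tfrac{11}2(x+y)+5L+8.\tag{2}$$
Let $\Psi$ be the maximum of these sixteen terms and of $50L$. Initially $\Psi=50L$.

We claim that black can always play a *block* of $T$ steps, $1\le T\le L$, that increases $\Psi$ by at most $3T$. By symmetry, let $x\ge y\ge0$ at the start of the block.

1. If $x\le4L$, black plays one step of *Hold*. Afterwards $|x|,|y|\le4L+1$, so $\Psi=50L$.
2. If $x>4L$ and $y\le L$, he plays one step of *Hold*. Since $g$ is invariant under $y\mapsto-y$, both of $8(x+g)\pm3y$ are terms of $\Psi$, and each grows by at most 3. Afterwards $x-|y|\ge3L-1$, so the other fourteen terms are at most $8x+3|y|$.
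3. Otherwise $y>L$, and he uses Lemma 5.5. The two terms (2) of the position itself grow by at most $3T$. Afterwards $x,y\ge1$ and $y-x\le2L$, so
$$8(y+1)+3x\le\tfrac{11}2(x+y)+5L+8 .$$
Hence each of the other fourteen terms is at most one of those two.

This proves the claim. Black plays blocks until one ends with $\max(|x|,|y|)\ge r-L-1$. Up to that moment he stays in $[-r+2,r-2]^2$, so we are done if it never comes. Suppose that it comes after $t$ moves, and again let $x\ge y\ge0$. Then
$$50L+3t\ge\Psi\ge8(r-L-1)+3y,$$
so $t\ge\frac83r+y-O(1)$.

From now on black plays *Hold*, which keeps his first coordinate at most $r-1$. He cannot cross any of the other three sides of the square within $r-y$ moves. So he makes at least $t+r-y\ge\frac{11}3r-O(1)$ moves inside it. ∎

*Proof of the lower bound in Theorem 1.1.* Put $r=\lfloor(m-1)/2\rfloor$. Place WK on $(1,1)$, the rook on $(2,1)$ and BK on $z=(r+1,n-r)$. The square $z+[-r,r]^2$ lies on the board.

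At first black stays in the four squares $z+\{0,1\}^2$. During white's first $n-r-3$ moves, WK is not adjacent to any of them. The rook can make all three moves within these squares non-free only by standing on the one diagonally opposite BK, where it is loose. So black makes $n-r-3$ moves there.

After white's next move, black applies Lemma 5.6 with radius $r-1$ about his current square. Every move of white on the finite board is also a move on the infinite board, and the moves supplied by the lemma stay on the finite board. Black therefore either captures the rook or survives for at least
$$n-r+\tfrac{11}3r-O(1)=n+\tfrac43m-O(1)$$
moves. ∎

## 6 Related Work

Bratko [Bra78] proved a KRK strategy correct by hand, and Janičić, Marić and Maliković [JMM19] verified a variant of it for all $n\times n$ boards with $n\ge4$. Elkies's linear bound [Tha14, Proposition 2.1] also comes from shrinking the rectangle available to the black king.

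Thanatipanonda determined the distance to mate for one particular starting position on the $m\times n$ board [Tha08]. The three-move finish in Lemma 4.5 appears there. He later treated $3\times n$ boards by induction over symbolic families of positions [Tha14], and Table 1 is similar in spirit. In the same paper he conjectured that $D(m,n)=m+n$ for $m,n\ge4$, except for $m=n=4$. Kotěšovec's computed value $D(10,10)=21$ already contradicts this. Theorem 1.1 shows that the discrepancy is $m/3+O(1)$ for $m_0\le m\le n$.

Kotěšovec [Kot] lists $D(n,n)$ for $n\le54$ and conjectures that
$$D(n,n)=2n-3+\left\lfloor\tfrac{n+1}2\right\rfloor-\left\lfloor\tfrac n6\right\rfloor\qquad(n>24).$$
The coefficient $7/3$ is thus his prediction. It guided the construction of our tables, although no proof above uses his data.

Low and Stamp [LS06] and Kanungo and Low [KL07] studied KRK on a quarter-infinite board. Lemma 5.1 is a quantitative form of the folklore fact that king and rook cannot in general force mate on a cylindrical board. Choosing a strategy according to the displacement accumulated so far, as in Lemma 5.6, is the idea of Blackwell's approachability theorem [Bla56]. Wästlund [Wäs25] discusses the analogous question for bishop and knight, and leaves even the order of growth open.

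## 7 Conclusions

We have shown that the longest KRK mate takes $n+\frac43m+O(1)$ moves when $m_0\le m\le n$, and $\frac73n+O(1)$ moves on square boards with $n\ge4$. Three tasks remain.

- *The exact value.* Kotěšovec's formula is now known to be correct up to a bounded error. Removing that error would require optimal play in the phases for which we only proved constant bounds.
- *Narrow boards.* Our upper bound needs $m\ge m_0$, because *RookPark* and *Outflank* use room behind the kings.
- *Formalization.* The proofs have not been machine verified. Lemmas 4.1 and 5.1–5.3 are statements of linear integer arithmetic, so they are suited to the methods of [JMM19].
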